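# Graph Neural Diffusion Has No Computable Depth Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which feature maps graph neural diffusion can realize when its symmetric edge diffusivity may depend on time and data in any way. We show that the answer encodes arbitrary computation. For every two-counter machine, we construct a complete bipartite graph and one rational doubly stochastic target matrix per input, with three properties: (i) if the machine accepts after $h$ steps, the target requires $\Theta(h)$ diffusion blocks; (ii) if the machine never halts, the target is realized in continuous depth but by no finite stack of blocks; (iii) if the machine rejects, no diffusivity realizes the target. Hence, on almost every graph, realizability is undecidable, the depth needed for an exact fit has no computable bound, and continuous depth is strictly more expressive than finite depth. In probabilistic terms, the embedding problem for time-inhomogeneous Markov chains with symmetric rates on a fixed graph is undecidable.

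## 1 Introduction

Graph Neural Diffusion (GRAND) (Chamberlain et al., 2021) treats a graph neural network as a heat equation with a learned diffusivity. Like many graph networks, it loses accuracy as it gets deeper, an effect attributed to over-smoothing (Li et al., 2018; Oono & Suzuki, 2020). The DeepGRAND paper proves that GRAND with frozen attention over-smooths, and argues informally that pure diffusion is a poor basis for deep networks. Its remedy is a data-dependent factor that slows the diffusion down.

This remedy shows that integration time is a fragile measure of depth, since rescaling the diffusivity changes it at will. A measure that survives rescaling is the number of successive diffusion operators that a network applies. We ask whether depth in this sense saturates. On a fixed graph, do boundedly many operators realize everything that diffusion can realize? Can we at least tell which maps are realizable?

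There are reasons to expect positive answers. Diffusion is dissipative, the edges are controlled independently, and the controls form a convex cone. Nevertheless, both answers are negative.

### 1.1 Main contributions and outline

On every graph that contains a sufficiently large induced complete bipartite subgraph, we prove the following.

1. Deciding whether a rational matrix is realized by some diffusivity is exactly as hard as deciding that a program never halts.
2. Among rational targets realized by finitely many blocks, the number of blocks needed has no computable bound.
3. Some rational targets are realized in continuous depth and by no finite number of blocks.

The main tool is a rigidity result. A target matrix alone can force independently controlled edges to share parameters in any prescribed linear way.

**Organization.** Section 2 describes the model, and Section 3 states the results. Section 4 presents the construction. All proofs are in Appendix A.

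### 1.2 Related work

**Over-smoothing.** Exponential collapse of features is known for graph convolutions (Oono & Suzuki, 2020) and for attention (Wu et al., 2023). These results concern large times. Ours concern the set of realizable maps, and already hold arbitrarily close to the identity.

**Markov embedding.** The question of which stochastic matrices arise from continuous-time chains goes back to Elfving (1937). It is NP-hard for time-homogeneous chains (Cubitt et al., 2012). For inhomogeneous chains, Goodman (1970) introduced the determinant as an intrinsic clock, which we also use. Johansen (1973) studied whether finitely many elementary factors suffice. With three states and unrestricted rates they do (Johansen & Ramsey, 1979), and seven are enough (Robert, 2026). Symmetric diffusion of a single vector is studied by Hay et al. (2017). We know of no earlier undecidability result for these problems.

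**Undecidability in continuous time.** The closest result is that of Ouaknine et al. (2016), who prove undecidability for equations in products of matrix exponentials. Their generators are general matrices supplied with the instance. Ours are all the weighted Laplacians of one fixed graph, and they may be mixed at every instant. We borrow the encoding of counters as exponents from hybrid automata (Henzinger et al., 1998), and the shrinking of steps to fit in bounded time from Asarin & Maler (1998) and Brihaye et al. (2011).

**Control theory.** Endpoints that determine a whole trajectory through a sum of squares appear in the theory of rigid curves (Bryant & Hsu, 1993). Controls that must switch infinitely often go back to Fuller (1963). We also use the maximal-rank argument of Krener (1974), and the fact that a matrix space repeated along the diagonal is cut out by rank-one conditions (see Azoff, 1986).

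## 2 Background

**Notation.** Let $\mathcal G$ be an undirected graph with $n$ nodes. We write $K_{m,m'}$ for the complete bipartite graph with $m$ left nodes and $m'$ right nodes. The all-ones vector and matrix are $\mathbf 1$ and $J$, the coordinate vectors are $e_i$, and the matrix units are $E_{ij}$. Statements about measurable controls hold almost everywhere.

### 2.1 Graph neural diffusion

The central equation of GRAND is $\partial_tX=\operatorname{div}(G\nabla X)$, where $G$ is diagonal with one entry $g_{ij}=g_{ji}\ge0$ per edge. In terms of the rows $x_i$ of $X$, it reads

$$\dot x_i=\sum_{j\sim i}g_{ij}(t)\,(x_j-x_i),\qquad\text{that is,}\qquad \dot X=-L(t)X, \tag{1}$$

where $L(t)$ is the weighted Laplacian. A *diffusivity* is any nonnegative integrable $g$ on a bounded interval $[0,T]$. Its *propagator* is the matrix $P$ with $X(T)=PX(0)$.

Any data-dependent rule for $G$ produces such a function $g(t)$ along its trajectory, so our lower bounds apply to all these rules. This includes $\dot X=(A-I)X$ with symmetric stochastic attention $A$, multiplied by any nonnegative speed common to all channels. If $X(0)$ is invertible, as with one-hot features, then prescribing the output is the same as prescribing $P$.

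### 2.2 Two-counter machines

A two-counter machine is a finite program acting on two nonnegative integers. An instruction adds $\pm1$ to a counter, branches on whether a counter is zero, accepts, or rejects. A zero counter is never decremented. On input $N$, the counters start at $(N,0)$. We count the halting instruction as a step.

We use the following theorem of Minsky (1967). For every partial computable $f:\mathbb N\to\{0,1\}$, some machine on input $2^x$ accepts if $f(x)=1$, rejects if $f(x)=0$, and otherwise runs forever.

## 3 Does the depth of graph diffusion saturate?

**Definition 1.** *A matrix $P$ is **reachable** on $\mathcal G$ if it is the propagator of a diffusivity. The **depth** of a reachable $P$ is the least $K$ such that*

$$P=e^{-L_K}\cdots e^{-L_1}$$

*for Laplacians $L_1,\dots,L_K$ of $\mathcal G$ with nonnegative weights. It is $\infty$ if there is no such $K$.*

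Each factor is a block with frozen diffusivity, as in the linear variant GRAND-l, and may run for any length of time.

**Theorem 1.** *For every two-counter machine there are a graph $K_{m,m'}$ with $n=m+m'$ nodes, rational matrices $P_0,P_1$, and a constant $K_0$ with the following property. For every integer $N\ge0$, the matrix*

$$P(N)=P_0+16^{-N}P_1$$

*is doubly stochastic with positive entries, and:*

- *(a) if the machine accepts $N$ after $h$ steps, then $P(N)$ is reachable and $h/n\le\operatorname{depth}P(N)\le14h+K_0$;*
- *(b) if the machine runs forever on $N$, then $P(N)$ is reachable and has infinite depth;*
- *(c) if the machine rejects $N$, then $P(N)$ is not reachable.*

*All the $P(N)$ have the same positive determinant, and they can be placed in any prescribed neighbourhood of $I$.*

Since $\det P=\exp(-2\int\sum_{\{i,j\}}g_{ij}\,dt)$, all the reachable targets use the same total amount of diffusion, and this amount can be arbitrarily small. The depth that a target needs is therefore not controlled by how much it smooths.

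**Corollary 1.** *There is an $m_0$ such that the following hold on every fixed graph that contains $K_{m_0,m_0}$ as an induced subgraph.*

1. *Reachability of rational matrices is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem.*
2. *It is undecidable whether a rational matrix is reachable with finite depth. No computable function of the matrix bounds the depth whenever the depth is finite.*
3. *Some rational matrix is reachable and has infinite depth.*
4. *The reachable set meets some line in infinitely many connected components. It is therefore not semialgebraic, nor definable in any o-minimal structure on $\mathbb R$.*

*The fraction of graphs on $n$ labelled nodes that satisfy the hypothesis tends to $1$ as $n\to\infty$.*

## 4 Programming a diffusion through its target

### 4.1 A target can enforce parameter sharing

We work on $K_{m,m'}$ and write a diffusivity as an $m\times m'$ matrix $W$. We call it *balanced* if its row sums are $m'$ and its column sums are $m$ at all times. Let $y=(m'\mathbf 1,-m\mathbf 1)\in\mathbb R^m\times\mathbb R^{m'}$.

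**Proposition 1.** *Suppose that the propagator $P$ of a diffusivity $g$ satisfies $Py=e^{-nS}y$ and $\det P=e^{-2mm'S}$ for some $S>0$. Then $P$ is the propagator of a balanced diffusivity $W$ on $[0,S]$. If $g$ has $K$ constant pieces, then $W$ has at most $nK$.*

The proof gives each node a clock that measures the diffusion it has received. The hypotheses allow an edge to be active only when its two clocks agree, so all the nodes can be synchronized.

**Proposition 2.** *Let $m\ne m'$, and let $W$ be balanced on $[0,S]$ with propagator $P$. If $P(p,0)=e^{-m'S}(p,0)$, then $W(s)^\top p=0$ throughout. If $P(0,q)=e^{-mS}(0,q)$, then $W(s)q=0$ throughout.*

These linear constraints, combined with $W\ge0$, are enough to simulate a large class of control systems. For $\delta>0$ and a polytope $\mathcal P$ of $k\times k$ matrices, consider

$$\dot Z=H(C(t))Z,\qquad H(C)=\begin{pmatrix}\delta I&C\\ C^\top&-\delta I\end{pmatrix},\qquad C(t)\in\mathcal P. \tag{2}$$

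**Proposition 3.** *Let $k\ge2$, and let $\mathcal P$ be the convex hull of finitely many rational $k\times k$ matrices. There are integers $m,m'$, numbers $\delta,t_0>0$, and a continuous map $\Pi(t,Z)\in\mathbb R^{n\times n}$, affine in $Z$ and with $\Pi(0,I)=I$, such that the following hold for $0<t\le t_0$ and $\det Z=1$.*

1. *The rows and columns of $\Pi(t,Z)$ sum to $1$. Its determinant is positive and depends only on $t$. For a dense set of $t$, the map $\Pi(t,\cdot)$ has rational coefficients.*
2. *$\Pi(t,Z)$ is reachable on $K_{m,m'}$ if and only if $Z$ is the propagator of (2) for a measurable control on $[0,t]$. In that case $\Pi(t,Z)$ has positive entries, and the least number $K\le\infty$ of constant pieces in such a control satisfies $K/n\le\operatorname{depth}\Pi(t,Z)\le K$.*

### 4.2 A target can enforce zero tests

Take $C$ block diagonal, with blocks $\left(\begin{smallmatrix}c_r&0\\ d_r&c_r\end{smallmatrix}\right)$ for $r=1,\dots,R$, where $d_r\ge0$. After reordering coordinates, (2) splits into the $R$ systems

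$$\dot x=\begin{pmatrix}\delta&c_r&0&0\\ c_r&-\delta&d_r&0\\ 0&d_r&\delta&c_r\\ 0&0&c_r&-\delta\end{pmatrix}x. \tag{3}$$

Their propagators preserve the symplectic form $dx_1\wedge dx_4-dx_2\wedge dx_3$. Let $\Gamma$ be the group of such symplectic matrices that map $e_1$ to a positive multiple of itself. The matrix $U(z)=I+z(E_{21}+E_{43})$ is also symplectic, and it maps $e_1$ to $(1,z,0,0)$.

To each block we attach a *register* $\theta_r$, which integrates $c_r$ with a leak:

$$\dot\theta_r=c_r-\delta\sinh2\theta_r,\qquad \theta_r(0)=\operatorname{artanh}z_r. \tag{4}$$

**Definition 2.** *A control $(c,d)$ **clears** $z\in(-1,1)^R$ if $d_r\theta_r=0$ throughout for every $r$, and $\theta=0$ at the final time.*

Thus $d_r$ acts as a zero test: it can be switched on only while register $r$ is empty.

**Proposition 4.** *A control with block propagators $Z_1,\dots,Z_R$ clears $z$ if and only if $Z_rU(z_r)\in\Gamma$ for every $r$.*

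### 4.3 Running a machine and erasing its trace

A *mode* is a rational pair $(c,d)$ with $d\ge0$. Controls take values in the convex hull of a finite set of modes. We always include the *repair modes* $(0,\mathbf 1)$ and $(\pm e_r,\mathbf 1-e_r)$.

**Proposition 5.** *For every two-counter machine there are a finite set of modes, including the repair modes, and vectors $z^0,z^1\in\{0,1\}^R$ with the following property. Let $\delta>0$, let $0<\varepsilon\le\min\{1/4,(\log2)/(200\delta)\}$, and put $z(N)=\varepsilon(z^0+16^{-N}z^1)$.*

- *(a) If the machine accepts $N$ after $h$ steps, then a control with at most $14h$ constant pieces clears $z(N)$ within time $25\varepsilon$. No control with fewer than $h$ pieces clears it.*
- *(b) If the machine runs forever on $N$, then a control clears $z(N)$ within time $25\varepsilon$. No control with finitely many pieces clears it.*
- *(c) If the machine rejects $N$, then no control clears $z(N)$.*

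The propagator of a clearing control depends on the whole computation, whereas the target must be written down in advance. The repair modes remove this dependence.

**Proposition 6.** *Fix $R$ and $\delta>0$. There is a $K_0$ such that every neighbourhood of $(0,I)$ in $\mathbb R\times\Gamma^R$ contains a nonempty open set $\mathcal O$ with the following property. Each point of $\mathcal O$ is the duration and propagator of a control in the convex hull of the repair modes with at most $K_0$ constant pieces.*

## 5 Conclusion

Pure graph diffusion does not run out of expressive power with depth. On a single graph, and within an arbitrarily small amount of smoothing, the number of blocks that a target needs can follow the running time of any two-counter machine.

The results concern exact fits with features of full rank. Approximation is tame: the proof of Corollary 1 shows that $K$ blocks approximate any reachable $P$ to within $(\log\det P)^2/K$ in operator norm. Our argument does not cover the complete graph, non-symmetric attention, or DeepGRAND's use of a different speed in each channel. It would also be interesting to find the smallest graph on which reachability is undecidable.

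## References

- E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *J. Comput. Syst. Sci.*, 1998.
- E. Azoff. On finite rank operators and preannihilators. *Mem. Amer. Math. Soc.*, 1986.
- T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, and J. Worrell. On reachability for hybrid automata over bounded time. *ICALP*, 2011.
- R. Bryant and L. Hsu. Rigidity of integral curves of rank 2 distributions. *Invent. Math.*, 1993.
- B. Chamberlain et al. GRAND: Graph neural diffusion. *ICML*, 2021.
- T. Cubitt, J. Eisert, and M. Wolf. The complexity of relating quantum channels to master equations. *Comm. Math. Phys.*, 2012.
- *DeepGRAND: Deep Graph Neural Diffusion.* Manuscript.
- G. Elfving. Zur Theorie der Markoffschen Ketten. *Acta Soc. Sci. Fennicae*, 1937.
- A. T. Fuller. Study of an optimum non-linear control system. *J. Electronics and Control*, 1963.
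- G. S. Goodman. An intrinsic time for non-stationary finite Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1970.
- M. Hay, J. Schiff, and N. Fisch. On extreme points of the diffusion polytope. *Physica A*, 2017.
- T. Henzinger, P. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *J. Comput. Syst. Sci.*, 1998.
- S. Johansen. The bang-bang problem for stochastic matrices. *Z. Wahrsch. Verw. Gebiete*, 1973.
- S. Johansen and F. Ramsey. A bang-bang representation for 3×3 embeddable stochastic matrices. *Z. Wahrsch. Verw. Gebiete*, 1979.
- A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 1974.
- Q. Li, Z. Han, and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
- K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
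- J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. Solvability of matrix-exponential equations. *LICS*, 2016.
- L. Robert. Bang–bang representation of 3×3 embeddable stochastic matrices. arXiv:2608.08242, 2026.
- X. Wu, A. Ajorlou, Z. Wu, and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.

## A Technical proofs

### A.1 Parameter sharing

*Proof of Proposition 1.* Let $x(t)$ solve (1) with $x(0)=y$. Put $w_i=|y_i|$ and $\xi_i=x_i/y_i$. Adjacent entries of $y$ have opposite signs, so

$$\dot\xi_i=-\sum_jg_{ij}\Big(\xi_i+\frac{w_j}{w_i}\xi_j\Big).$$

In reversed time this system has nonnegative coefficients and starts from $\xi(T)=e^{-nS}\mathbf 1$. Hence $\xi>0$ throughout. Since $w_i+w_j=n$ on each edge,

$$-\frac{d}{dt}\sum_iw_i^2\log\xi_i=\sum_{\{i,j\}}g_{ij}\left(n^2+mm'\,\frac{(\xi_i-\xi_j)^2}{\xi_i\xi_j}\right). \tag{5}$$

We have $\sum_iw_i^2=mm'n$, so the left side integrates to $n^2mm'S$. The determinant gives $\int\sum_{\{i,j\}}g_{ij}\,dt=mm'S$, so the first term on the right already accounts for this amount. Therefore $g_{ij}(\xi_i-\xi_j)=0$.

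Define $\tau_i=-\frac1n\log\xi_i$. Then $\tau_i=\tau_j$ wherever $g_{ij}>0$, and

$$w_i\dot\tau_i=\sum_jg_{ij},\qquad \tau_i(0)=0,\qquad\tau_i(T)=S.$$

The measure $g_{ij}\,dt$ has the same push-forward under $\tau_i$ and $\tau_j$. The push-forward of $\dot\tau_i\,dt$ under $\tau_i$ is Lebesgue measure on $[0,S]$. So the push-forward of $g_{ij}\,dt$ has a density $W_{ij}$, and $\sum_jW_{ij}=w_i$. Thus $W$ is balanced.

Let $\tilde x$ be any solution of (1) with diffusivity $W$. Since $g_{ij}$ vanishes on intervals where $\tau_i$ is constant, a change of variables gives

$$\tilde x_i(\tau_i(t))-\tilde x_i(0)=\sum_j\int_0^tg_{ij}\,\big(\tilde x_j\circ\tau_i-\tilde x_i\circ\tau_i\big)=\sum_j\int_0^tg_{ij}\,\big(\tilde x_j\circ\tau_j-\tilde x_i\circ\tau_i\big).$$

So $(\tilde x_i\circ\tau_i)_i$ solves (1) with diffusivity $g$, and the two propagators agree.

Finally, if $g$ is constant on $(t,t')$, then $W_{ij}$ is constant on $(\tau_i(t),\tau_i(t'))$. Each breakpoint of $g$ therefore produces at most $n$ breakpoints of $W$. $\square$

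*Proof of Proposition 2.* For balanced $W$, equation (1) reads $\dot p=-m'p+Wq$ and $\dot q=W^\top p-mq$. Hence

$$\frac d{ds}\Big[e^{2m's}\big(|p|^2-|q|^2\big)\Big]=2(m-m')e^{2m's}|q|^2.$$

Under the first hypothesis, the bracket has equal values at $0$ and $S$, so $q\equiv0$. It follows that $p(s)=e^{-m's}p(0)$ and $W^\top p=0$. The second claim follows by exchanging the sides. $\square$

*Proof of Proposition 3.*

**Step 1: rank-one inequalities.** We claim that the set $\{I_k\otimes C:C\in\mathcal P\}$ of $k^2\times k^2$ matrices $F$ is defined by finitely many rational inequalities

$$\beta+\alpha^\top F\alpha'\ge0. \tag{6}$$

An equality counts as two inequalities. First require every entry outside the $k$ diagonal blocks to vanish. Given this, any linear form that involves one row from each diagonal block can be written as $\alpha^\top F\alpha'$: the vector $\alpha$ selects the rows, and $\alpha'$ lists the coefficients. Such forms express that the blocks are equal. They then express any linear form in the common block $C$, by reading row $j$ from block $j$. This proves the claim.

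**Step 2: the nodes.** We assign a rational vector $\phi_i\in\mathbb R^2\times\mathbb R^{k^2}$ to each left node, and a vector $\psi_j$ in the same space to each right node. We begin with the pairs $(\phi,\psi)$ listed below. Each pair uses its own rational unit vector $\omega\in\mathbb R^2$, and all these unit vectors are distinct. Here $\omega^\perp=(-\omega_2,\omega_1)$, and $\eta>0$ is a small rational.

- (T1) $\phi=\psi=(\omega,0)$, for $\omega=e_1,\ e_2,\ (3/5,4/5),\ (3/5,-4/5)$.
- (T2) $\phi=(\omega,0)$ and $\psi=(\omega\pm\eta\omega^\perp,0)$, with one pair for each sign.
- (T3) For each $j\le k^2$, the pair $\phi=(\omega,0)$, $\psi=(\omega,e_j)$, for three vectors $\omega$ that positively span $\mathbb R^2$. We add three more such pairs with the roles of $\phi$ and $\psi$ exchanged.
- (T4) $\phi=(\omega,\alpha)$ and $\psi=((1-\eta\beta)\omega,\alpha')$, for each inequality (6).

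For $C\in\mathcal P$, let $B_C=(-I_2)\oplus\eta(I_k\otimes C)$. The quantity $1+\phi^\top B_C\psi$ is zero on the pairs (T1)–(T3). On (T4) it is $\eta$ times the left side of (6). When $\phi$ and $\psi$ come from different pairs, it equals $1-\omega\cdot\omega'+O(\eta)$. Fix $\eta$ so small that all values of this last kind are positive.

Next we add further vectors to each side. We take them so short that $|\phi^\top B_C\psi|<1$ on $\mathcal P$ whenever one of them is involved. Writing $\Phi,\Psi$ for the matrices with rows $\phi_i^\top,\psi_j^\top$, we arrange that

$$\Phi^\top\mathbf 1=\Psi^\top\mathbf 1=0,\qquad\Phi^\top\Phi=\Psi^\top\Psi=4\ell I,\qquad m-m'=6\ell \tag{7}$$

for some positive integer $\ell$. To do so, first cancel the sum on each side with many equal short vectors. For large $\ell$, each remaining difference from $4\ell I$ is rational and positive definite. It is therefore a sum of terms $a\,vv^\top$ with $a>0$ and $v$ rational. Such a term is supplied by $aM^2/2$ pairs $\pm v/M$, for a large and suitably divisible integer $M$. Finally add zero vectors, at least one on each side, to obtain $m-m'=6\ell$.

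**Step 3: a face of a polytope.** For a square matrix $B$ of size $2+k^2$, put $W(B)=J+\Phi B\Psi^\top$. Its entries are $1+\phi_i^\top B\psi_j$, and by (7) its row and column sums are $m'$ and $m$. Since $B\mapsto W(B)$ is injective, $\mathcal Q=\{B:W(B)\ge0\}$ is a bounded polytope. By (T1), the function $\rho(B)=B_{11}+B_{22}+2$ is nonnegative on $\mathcal Q$. We claim that

$$\{B\in\mathcal Q:\rho(B)=0\}=\{B_C:C\in\mathcal P\}. \tag{8}$$

Step 2 gives the inclusion $\supseteq$. Conversely, let $B\in\mathcal Q$ have $\rho(B)=0$. The pairs (T1) give $B_{11}=B_{22}=-1$ and $B_{12}+B_{21}=0$. The pairs (T2) then give $\pm\eta B_{12}\ge0$, so the upper left block is $-I_2$. The pairs (T3) force the two off-diagonal blocks to vanish. Writing the remaining block as $\eta F$, the pairs (T4) give (6). This proves (8).

**Step 4: the map $\Pi$.** Decompose $\mathbb R^n$ orthogonally into the rational subspaces $\mathbb R\mathbf 1$, $\mathbb Ry$,

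$$\mathcal N=\{(p,0):p\perp\mathbf 1,\ \Phi^\top p=0\},\qquad\mathcal N'=\{(0,q):q\perp\mathbf 1,\ \Psi^\top q=0\},$$

and $\mathcal U=\{(\Phi p,\Psi q)\}$. For the weights $W(B)$, the generator $-L$ acts on the first four subspaces as the scalars $0,-n,-m',-m$. On $\mathcal U$, in the coordinates $(p,q)$, it acts as

$$A(B)=-\frac n2I+\ell\begin{pmatrix}3I&4B\\4B^\top&-3I\end{pmatrix}.$$

Set $\delta=3/(4\eta)$. Then $A(B_C)$ is the direct sum of a fixed $4\times4$ block $A_0$ and $k$ copies of $-\frac n2I+4\ell\eta H(C)$. The eigenvalues of $A_0$ are the integers $-n/2\pm5\ell$.

With $S=t/(4\ell\eta)$, define $\Pi(t,Z)$ to act on these summands as

$$1,\quad e^{-nS},\quad e^{-m'S},\quad e^{-mS},\quad e^{SA_0},\quad\text{and }k\text{ copies of }e^{-nS/2}Z.$$

It fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, so its rows and columns sum to $1$. Its coefficients are rational whenever $e^S$ is. Since $\operatorname{tr}H(C)=0$ and $\operatorname{tr}L=2mm'$, its determinant is $e^{-2mm'S}$ when $\det Z=1$. This proves part 1.

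If a control $C$ on $[0,t]$ has propagator $Z$, then the diffusivity $s\mapsto W(B_{C(4\ell\eta s)})$ has propagator $\Pi(t,Z)$ and the same number of pieces. A node with a zero vector is always joined to the whole opposite side with weight $1$. These edges connect the graph, so the propagator has positive entries.

**Step 5: the converse.** Suppose that $\Pi(t,Z)$ is reachable. By Proposition 1 it is the propagator of a balanced $W$ on $[0,S]$, at the cost of a factor $n$ in the number of pieces. Apply Proposition 2 to bases of $\mathcal N$ and $\mathcal N'$. It shows that the column and row spaces of $W-J$ lie in the ranges of $\Phi$ and $\Psi$. Hence $W=W(B(s))$ with $B(s)\in\mathcal Q$.

It remains to show that $\bar\rho=\int_0^S\rho(B(s))\,ds$ vanishes. Assume $S\le1$. The implied constants below depend only on the construction in Step 2. Put $\lambda=-n/2+5\ell$ and, for $j=1,2$,

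$$v_j=(2e_j,-e_j),\qquad f_j(B)=(A(B)-\lambda)v_j.$$

The affine map $f_j$ vanishes on the face (8). So $|f_j(B)|=O(\rho(B))$ at the vertices of $\mathcal Q$, and by convexity on all of $\mathcal Q$. A direct calculation gives

$$\sum_j\langle v_j,f_j(B)\rangle=-16\ell\rho(B).$$

Let $\dot x_j=(A(B(s))-\lambda)x_j$ with $x_j(0)=v_j$. The target prescribes $x_j(S)=v_j$, and Grönwall's inequality gives $|x_j(s)-v_j|=O(\bar\rho)$. Since $A(B)$ is symmetric,

$$0=\sum_j\langle v_j,x_j(S)-v_j\rangle=\sum_j\int_0^S\langle f_j(B(s)),x_j(s)\rangle\,ds=-16\ell\bar\rho+O(\bar\rho^2).$$

We also have $\bar\rho=O(S)$. If $t_0$ is small enough, this forces $\bar\rho=0$. By (8), $B(s)=B_{C(4\ell\eta s)}$ for a measurable control $C$ in $\mathcal P$. This control has propagator $Z$ and as many pieces as $W$. $\square$

### A.2 Registers and machines

*Proof of Proposition 4.* Fix a block and drop the index $r$. Every solution of (3) satisfies

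$$\frac d{dt}(x_2x_3-x_1x_4)=d\,(x_2^2+x_3^2). \tag{9}$$

Consider the solution with $x(0)=(1,z,0,0)$. If the terms containing $d$ are omitted from (3), differentiation shows that the solution is

$$x(t)=\frac{\exp\big(\delta\int_0^t\cosh2\theta\big)}{\cosh\theta(0)}\,\big(\cosh\theta(t),\ \sinh\theta(t),\ 0,\ 0\big), \tag{10}$$

with $\theta$ given by (4).

If the control clears $z$, the omitted terms vanish along (10). So (10) solves (3) and ends at a positive multiple of $e_1$, which means that $ZU(z)\in\Gamma$.

Conversely, if $ZU(z)\in\Gamma$, then $x_2x_3-x_1x_4$ vanishes at both ends. By (9), $dx_2=dx_3=0$ throughout, so $x$ is given by (10). Hence $d\theta=0$ throughout, and $\theta$ ends at $0$. $\square$

*Proof of Proposition 5.* A mode *guards* the registers $r$ with $d_r>0$, and it is *enabled* when all of them are zero. We take $d_r=1$ on guarded registers. By triangulating the polytope, we write any control as a measurable convex combination of modes. Since $d\ge0$, a clearing control gives weight only to enabled modes.

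Equation (4) has the form $\dot\theta_r=c_r-\kappa_r(t)\theta_r$, where $\kappa_r>0$, and $\kappa_r\le4\delta$ while $|\theta_r|\le1$. Hence

$$\theta_r(t)=e^{-\int_{t'}^t\kappa_r}\,\theta_r(t')+\int_{t'}^te^{-\int_s^t\kappa_r}\,c_r(s)\,ds. \tag{11}$$

In particular, the leak alone never empties a register or changes its sign.

**Step 1: a flowchart.** There are five *data registers*: a reference $\mathsf a$, two counters $\mathsf b_1,\mathsf b_2$, a buffer $\mathsf u$, and a comparator $\mathsf v$. Each state of the flowchart has a velocity on the data registers and a set of successors. A state with successors also has an *exit register*.

The routine $\mathrm{Scale}(r,\lambda,\mu)$ consists of two consecutive states. The first has velocity $-e_r+e_{\mathsf u}+\mu e_{\mathsf v}$ and exit register $r$. The second has velocity $-e_{\mathsf u}+\lambda e_r$ and exit register $\mathsf u$. Without leaks, the routine adds $\mu\theta_r$ to $\mathsf v$ and multiplies $\theta_r$ by $\lambda$.

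A non-halting instruction that changes the counters by $(\Delta_1,\Delta_2)$ becomes

$$\mathrm{Scale}(\mathsf a,\tfrac12,\mu_0),\qquad\mathrm{Scale}(\mathsf b_1,\tfrac1216^{-\Delta_1},\mu_1),\qquad\mathrm{Scale}(\mathsf b_2,\tfrac1216^{-\Delta_2},\mu_2).$$

For an addition, all the $\mu$'s are zero, and the last state leads to the next instruction.

For a branch on counter $i$, take $\Delta=0$, $\mu_0=-1/4$, $\mu_i=1$, and the remaining $\mu$ zero. The last state then has two successors, both with exit register $\mathsf v$. One has velocity $-e_{\mathsf v}$ and leads to the zero branch. The other has velocity $e_{\mathsf v}$ and leads to the nonzero branch.

There is one accepting state and one rejecting state, each with zero velocity and no successor. The flowchart has no cycle of length one or two.

**Step 2: the modes.** Each state $\sigma$ gets a further register, its *token*, which we also call $\sigma$. Besides the repair modes, we use three kinds of mode.

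- The *work mode* of $\sigma$ has the velocity of $\sigma$. It guards all tokens except $\sigma$.
- For each successor $\sigma'$ of $\sigma$, the *jump mode* has velocity $-e_\sigma+\frac12e_{\sigma'}$. It guards the exit register of $\sigma$ and all tokens except $\sigma,\sigma'$.
- The *final modes* have velocity $-e_r$, where $r$ is $\mathsf a$, $\mathsf b_1$, $\mathsf b_2$ or the accepting token. They guard all non-accepting tokens.

Let $z^0=e_{\mathsf a}+e_{\mathsf b_2}+e_{\mathrm{start}}$, where "start" is the token of the initial state, and let $z^1=e_{\mathsf b_1}$.

**Step 3: the order of modes is forced.** A run is *at* $\sigma$ if token $\sigma$ is positive and all other tokens are zero. Consider a clearing control at a non-accepting state $\sigma$.

Repair modes are disabled whenever two registers are nonzero. In every case below, some token and one of $\mathsf a,\mathsf u$ stay positive, because a state that drains one of these two registers either fills the other or leaves $\mathsf a$ untouched. So repair modes never become enabled before acceptance.

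While token $\sigma$ is nonzero, the only possible modes are the work mode of $\sigma$ and the jumps into or out of $\sigma$. Each of these jumps drives a second token in a fixed direction, and none of the other possible modes drives that token. By (11), once a jump has received positive total weight, its second token is nonzero and disables every other mode. The control therefore uses the work mode for some time, possibly zero, and then at most one jump.

An incoming jump increases token $\sigma$ and can never be left, so a clearing control does not use it. Nor can a clearing control stay in the work mode until the end. It must take an outgoing jump, which can begin only when the exit register is zero. This jump lasts until token $\sigma$ vanishes, and the run is then at a successor.

In the work mode, the exit register has $c_r=\pm1$. If it starts with the sign opposite to $c_r$, it vanishes exactly once, which fixes the time of the jump. If it starts with the same sign as $c_r$, it never vanishes. So at a branch, a clearing control must choose the successor that drives $\mathsf v$ towards zero. Until acceptance, every clearing control thus follows one *canonical run*, provided that $\theta_{\mathsf v}\ne0$ at each branch.

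**Step 4: the canonical run simulates the machine.** Suppose that the counters are $n_1,n_2$ after $j$ instructions. Define the ideal values

$$\hat a=\varepsilon2^{-j},\qquad\hat b_i=16^{-n_i}\hat a.$$

We show by induction that the run makes the same branches as the machine, and that at elapsed time $t$ each stored quantity lies between $e^{-8\delta t}$ and $1.1$ times its ideal value. This holds initially, since $1\le\operatorname{artanh}(z)/z\le1.1$ for $0<z\le1/4$.

By (11), a resting register loses at most a factor $e^{-4\delta\tau}$ in time $\tau$. Draining a value $x$ takes a time $\tau$ with $e^{-4\delta\tau}x\le\tau\le x$. A register filled at rate $\lambda$ during this time receives between $e^{-8\delta\tau}$ and $1$ times $\lambda x$. So the bounds are preserved, and they also apply to the two contributions to $\mathsf v$.

The instruction executed after $j$ others has at most seven work phases, each lasting at most $1.1\varepsilon2^{-j}$. Tokens at least halve at each jump, so all jumps together last at most $2.2\varepsilon$. The elapsed time stays below $18\varepsilon$, and hence $e^{-8\delta t}\ge1/2$.

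At a branch on counter $i$, it follows that

$$\theta_{\mathsf v}\ge\Big(\frac12-\frac{1.1}4\Big)\hat a>0\quad\text{if }n_i=0,\qquad\theta_{\mathsf v}\le\Big(\frac{1.1}{16}-\frac18\Big)\hat a<0\quad\text{if }n_i\ge1.$$

So the run takes the correct branch, which completes the induction.

**Step 5: the three outcomes.** Each non-halting instruction contributes between $2$ and $14$ constant pieces of positive length, and consecutive pieces have different values.

If the machine accepts, four final modes empty the remaining registers within time $4.4\varepsilon$. The resulting control has at most $14h$ pieces. Every clearing control contains the canonical run, so it has at least $\max\{1,2(h-1)\}\ge h$ pieces.

If the machine runs forever, the switching times converge to a time at most $18\varepsilon$, and all registers tend to zero. So the canonical run clears $z(N)$. Every clearing control must contain all of this run, since some token is nonzero at each finite stage.

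If the machine rejects, the run reaches a state with no successor, so no control clears $z(N)$. $\square$

*Proof of Proposition 6.* The group $\Gamma$ has dimension seven. Its Lie algebra is spanned by

$$\Sigma=\operatorname{diag}(1,-1,1,-1),\qquad N_1=E_{12}+E_{34},\qquad N_2=E_{13}-E_{24},\qquad E_{14},$$

and the copy $\mathfrak s$ of $\mathfrak{sl}_2$ on coordinates $2$ and $3$. Since $[N_1,E_{23}]=N_2$ and $[N_1,N_2]=-2E_{14}$, it is generated by $\Sigma$, $N_1$ and $\mathfrak s$.

We use the following controls, each with a parameter $s>0$.

- The constant control $(0,\mathbf 1)$ or $(0,\mathbf 1-e_r)$, run for time $s$.
- The *excursion* of register $r$: run $(e_r,\mathbf 1-e_r)$ for time $s$, then run $(-e_r,\mathbf 1-e_r)$ for the time $s'\in(0,s]$ that returns $\theta_r$ to zero.

They all clear $z=0$. By Proposition 4, their durations and propagators form arcs in the group $\mathbb R\times\Gamma^R$. These arcs tend to the identity as $s\to0$. They are analytic, because $s'$ is analytic in $s$ by the implicit function theorem.

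For a finite product $F$ of arcs with independent parameters, consider the image of $dF\cdot F^{-1}$ at a parameter point. Let $\mathfrak h$ be the span of all these images. If $F$ and $F'$ have images $V$ and $V'$, then $FF'$ has image

$$V+\operatorname{Ad}_FV'. \tag{12}$$

So $\operatorname{Ad}_F\mathfrak h=\mathfrak h$ for every $F$. Differentiating this identity shows that $\mathfrak h$ is a Lie subalgebra. We show that it is the whole Lie algebra.

Differences of the generators of the constant arcs give $E_{23}+E_{32}$ in each single block. Hence $\mathfrak h$ also contains $\Theta=(1,\delta\Sigma,\dots,\delta\Sigma)$. Brackets of these elements give $\mathfrak s$ in each block.

Now multiply the excursion of $r$ on the left by the inverse of the constant arc $(0,\mathbf 1-e_r)$ of the same duration. The resulting curve $b(s)$ satisfies $b'b^{-1}\in\mathfrak h$ and tends to the identity as $s\to0$. It has zero time coordinate and is trivial outside block $r$. In block $r$, it consists of two copies of an upper triangular $2\times2$ matrix of determinant one.

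By (10), the upper left entry of this matrix is $\exp(\delta\int(\cosh2\theta_r-1))>1$. Its upper right entry is nonzero. Otherwise $e^{s'H_-}e^{sH_+}$ would be diagonal, where $H_\pm=\left(\begin{smallmatrix}\delta&\pm1\\\pm1&-\delta\end{smallmatrix}\right)$. The two positive definite factors would then have a symmetric product and would commute. So would their logarithms, but $H_+$ and $H_-$ do not commute.

Thus $b'b^{-1}=a(s)\Sigma+\tilde a(s)N_1$ in block $r$, and neither coefficient vanishes identically. Bracketing with $\Theta$ gives $N_1\in\mathfrak h$ in that block, and then $\Sigma\in\mathfrak h$. So $\mathfrak h$ is the whole Lie algebra.

Choose a product $F$ and a parameter point whose image $V$ has maximal dimension. By (12), $\operatorname{Ad}_FV'\subseteq V$ for every other image $V'$, so $F$ has full rank. By analyticity, it has full rank at parameter points arbitrarily close to $0$, and it is an open map near each of them. Take $K_0$ to be twice the number of its factors. $\square$

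### A.3 The main results

*Proof of Theorem 1.* Take the modes of Proposition 5, and let $\mathcal P$ be the convex hull of the corresponding matrices $C$. These modes do not depend on $\delta$. Proposition 3 gives $m,m',\delta,t_0$ and $\Pi$. Proposition 6 then gives $K_0$ and an open set $\mathcal O$, as close to $(0,I)$ as we wish, whose durations lie in $(0,t_0)$.

Every element of $\Gamma$ has the form

$$\operatorname{diag}(\lambda,M,\lambda^{-1})\exp(a_1N_1+a_2N_2+a_3E_{14}),\qquad\lambda>0,\ M\in SL_2(\mathbb R).$$

Rational matrices are therefore dense in $\Gamma$. Fix $(t_1,\gamma)\in\mathcal O$ such that $\gamma$ and $\Pi(t_1,\cdot)$ are rational. Write $U(z)$ for the direct sum of the $U(z_r)$. For a small rational $\varepsilon$, define

$$Z(N)=\gamma\,U(-z(N)),\qquad P(N)=\Pi(t_1,Z(N)).$$

Then $\det Z(N)=1$, and $P(N)$ is a rational affine function of $16^{-N}$ with constant determinant. As $\varepsilon\to0$, it tends uniformly in $N$ to $\Pi(t_1,\gamma)$, which has positive entries and is as close to $I$ as we wish. So $P(N)$ is positive and doubly stochastic for small $\varepsilon$.

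Suppose that $P(N)$ is reachable. By Proposition 3, a control has propagator $Z(N)$, and it has at most $n\operatorname{depth}P(N)$ pieces. Since $Z(N)U(z(N))=\gamma\in\Gamma^R$, this control clears $z(N)$ by Proposition 4. Proposition 5 now gives (c) and the lower bounds in (a) and (b).

Conversely, suppose that the machine does not reject $N$. Take the clearing control of Proposition 5, with duration $t_*\le25\varepsilon$ and propagator $Y$. The matrix $YU(z(N))$ lies in $\Gamma^R$ and is within $O(\varepsilon)$ of $I$, uniformly in $N$. For small $\varepsilon$, therefore,

$$\Big(t_1-t_*,\ \gamma\,\big(YU(z(N))\big)^{-1}\Big)\in\mathcal O.$$

Append a repair control with this duration and propagator. The combined control has duration $t_1$ and propagator $\gamma\,U(-z(N))Y^{-1}Y=Z(N)$. By Proposition 3, $P(N)$ is reachable, and in case (a) its depth is at most $14h+K_0$. $\square$

*Proof of Corollary 1.* Let $f(x)$ be the output of the $x$-th program on input $x$ when this output is $0$ or $1$, and leave $f(x)$ undefined otherwise. Both $f^{-1}(0)$ and $f^{-1}(1)$ are complete computably enumerable sets. Apply Theorem 1 to a two-counter machine for $f$, and put $m_0=\max(m,m')$.

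On a graph containing $K_{m,m'}$ as an induced subgraph, extend the targets by the identity on the other nodes. Suppose that a propagator fixes $e_v$. The solution starting at $e_v$ has nonincreasing norm with equal end values, so $x^\top Lx=0$ and $x\equiv e_v$. Every edge at $v$ is then inactive. The extension therefore preserves both reachability and depth.

The matrix $P(2^x)$ is unreachable exactly when $f(x)=0$, and it is reachable with finite depth exactly when $f(x)=1$. This gives the hardness in part 1 and the undecidability in part 2. A computable bound on finite depths would bound the accepting time by Theorem 1(a), and would make $f^{-1}(1)$ decidable. Any $x$ with $f(x)$ undefined gives part 3. The line through the targets contains reachable and unreachable points $P(N)$ with arbitrarily large $N$, which gives part 4.

To complete part 1, we show that unreachability is computably enumerable. We may assume $0<\det P\le1$, and put $\tau=-\frac12\log\det P$. After a change of time, $P$ is reachable exactly when it belongs to the set $\mathcal R_\tau$ of propagators of diffusivities on $[0,\tau]$ with total edge weight $1$ at all times. This set is compact: along a subsequence the diffusivities converge weak-$*$ and the solutions converge uniformly, so the integral form of (1) passes to the limit.

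Here $\|L\|\le2$, and all propagators are contractions. On an interval of length $\tau/K$, the propagator is therefore within $2(\tau/K)^2$ of $I-\int L$. Replacing $L$ by its average on each of $K$ equal intervals changes the total propagator by at most $4\tau^2/K$. Searching a fine grid of $K$-block diffusivities thus computes the distance from $P$ to $\mathcal R_\tau$ to any accuracy. The matrix $P$ is unreachable exactly when this distance is positive, which can be confirmed in finite time.

Finally, split the nodes of a uniformly random graph into $\lfloor n/(2m_0)\rfloor$ disjoint groups of size $2m_0$. Each group independently induces $K_{m_0,m_0}$ with a fixed positive probability. So some group does with probability tending to $1$. $\square$
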